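# Ellipsoid-Based Spectral Clustering Needs a Gap of Order log log n on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering places the nodes of a graph in Euclidean space and then groups the resulting points. Mizutani's algorithm ELLI groups them around $k$ points on the boundary of an enclosing ellipsoid. Its guarantee requires a gap $\Upsilon=\lambda_{k+1}/\phi_k(G)$ that grows with the number $n$ of nodes, whereas grouping by $k$-means is approximately correct once $\Upsilon$ exceeds a function of $k$. We show that ELLI has no guarantee of the latter kind, even on typical inputs. Consider a random regular graph with $k$ equal clusters and generic prescribed cut sizes. If $\Upsilon$ lies between a large constant and $c\log\log n$, then ELLI puts all but $o(n)$ nodes into four clusters, however large $k$ is. If $\Upsilon\ge C\log\log n$, it recovers the clusters almost exactly. The proofs rest on a description of the convex hull of the embedded nodes: it is close to the simplex of cluster centers, deformed by running a diffusion backward in time. The lower bound extends to every noise-robust algorithm for separable nonnegative matrix factorization, and a change in the last step of ELLI removes it.

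## 1 Introduction

Graph clustering asks for a division of the nodes into groups with few edges between them. Spectral methods first map each node to a point in $\mathbb R^k$ using eigenvectors of the Laplacian, and then divide the points into $k$ groups. We write KSC for the version whose grouping stage is $k$-means.

Peng et al. [23] analyzed KSC in terms of the gap $\Upsilon=\lambda_{k+1}/\phi_k(G)$. Here $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue of the normalized Laplacian and $\phi_k(G)$ is the $k$-way conductance. They showed that, for fixed $k$ and large $\Upsilon$, KSC misplaces an $O(1/\Upsilon)$ fraction of each optimal cluster. The size of the graph plays no role.

Mizutani [21] proposed a deterministic alternative called ELLI. It selects $k$ nodes by computing a minimum-volume enclosing ellipsoid, and assigns each node to the selected one closest in angle. Theorem 2 of [21] states that ELLI returns an optimal partition if $\Upsilon>4k/(\theta\alpha)^2$, where $\theta$ and $\alpha$ are determined by the degrees. This threshold is always at least $4n$. The paper compares it with the threshold of Peng et al. and asks whether the range of $\Upsilon$ can be widened.

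One expects exact recovery to need a large gap, since a single ambiguous node can spoil it. The natural hope is that ELLI stays approximately correct down to a gap depending only on $k$, at least on most graphs. We show that this is false.

### 1.1 Our Contributions

We study uniformly random $d$-regular graphs with prescribed numbers of edges between $k$ equal clusters.

- We prove that ELLI fails on almost all of these graphs when the cut sizes are generic and $\Upsilon$ lies between a large constant and $c\log\log n$ (Theorem 2). It essentially returns the sign pattern of two eigenvectors, so at most four output clusters have linear size. The failure persists when each cluster is given a unique node of largest degree (Corollary 1).
- We prove that the order $\log\log n$ is tight, and describe the output at that scale (Theorem 3).
- We locate the cause. The embedded points do nearly form a simplex, but its vertices are not the cluster centers (Theorem 1). Hence replacing the ellipsoid with another algorithm for separable nonnegative matrix factorization (NMF), as suggested in [21], does not help (Corollary 2). Keeping the ellipsoid and changing the assignment rule does: a constant gap then suffices on these graphs (Theorem 4).

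Section 2 gives definitions and recalls ELLI. Section 3 states the model and the results, and discusses related work. Section 4 contains the analysis, and Section 5 treats separable NMFs.

*Notation for vectors and matrices.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm col}$ for the largest Euclidean norm of a column. The unit vectors of $\mathbb R^k$ are $e_1,\dots,e_k$, and $\Delta$ is their convex hull.

## 2 Preliminaries

### 2.1 Laplacians and Conductance

Let $G$ have $n$ nodes, adjacency matrix $W$ and degree matrix $D$. The normalized Laplacian $\mathcal L=I-D^{-1/2}WD^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$ and orthonormal eigenvectors $f_1,\dots,f_n$.

The conductance $\phi(S)$ of a node set $S$ is the weight of the edges leaving $S$ divided by the sum of the degrees in $S$. The $k$-way conductance $\phi_k(G)$ is the least value of $\max_i\phi(S_i)$ over partitions into $k$ nonempty sets. It satisfies $\phi_k(G)\ge\lambda_k/2$ [17].

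### 2.2 The Algorithm ELLI

1. Form $P=[f_1,\dots,f_k]^\top$, with columns $p_1,\dots,p_n$.
2. Maximize $\det H$ over positive definite $H$ subject to $p_u^\top Hp_u\le1$ for all $u$. Call $u$ *active* if equality holds. If exactly $k$ nodes are active, select them. Otherwise select $k$ active nodes by the successive projection algorithm (SPA). Denote the selected nodes by $u_1,\dots,u_k$.
3. Put each node $v$ into a set $T_i$ for which $p_{u_i}^\top p_v/\|p_{u_i}\|$ is largest. Return $T_1,\dots,T_k$.

SPA repeatedly takes a candidate point farthest from the linear span of those already taken. Ties may be broken arbitrarily. Steps 2 and 3 are unaffected by a common scaling or orthogonal transformation of the points.

## 3 Model and Analysis Results

### 3.1 Description of the Model

Fix $d\ge3$ and $k\ge2$, and put $b=d-1$. A *pattern* is the unnormalized Laplacian $A$ of a connected weighted graph on $\{1,\dots,k\}$, scaled so that $\max_iA_{ii}=1$. It has eigenvalues $0=\nu_1<\nu_2\le\dots\le\nu_k\le2$ and orthonormal eigenvectors $\psi_1,\dots,\psi_k$.

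Let $n=km$ with $m$ even. Divide the nodes into clusters $S_1,\dots,S_k$ of size $m$, and write $z(u)=i$ for the *label* of $u\in S_i$. We draw $G$ uniformly from the simple $d$-regular graphs having exactly
$$m_{ij}=2\lfloor \varepsilon|A_{ij}|dm/2\rfloor$$
edges between $S_i$ and $S_j$ for all $i\ne j$. Thus $\phi(S_i)\le\varepsilon$.

We always assume $1/\ln n\le\varepsilon\le\varepsilon_0$, where $\varepsilon$ may depend on $n$ and $\varepsilon_0\le1/20$ is a sufficiently small constant. Constants, including implied ones, may depend on $d$, $k$ and $A$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Define
$$K=I-\varepsilon A,\qquad r=\lceil\log_b\ln n\rceil .$$
The matrix $K$ is symmetric and stochastic. Its eigenvalues lie in $[0.9,1]$, so $\|K^{-1}\|\le b^{1/6}$.

For $k\ge3$, we call a pattern *generic* if

- $\nu_{k-2}<\nu_{k-1}<\nu_k$,
- $\psi_{k-1}$ and $\psi_k$ have no zero entry, and
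- the $k$ ratios $\psi_{k-1}(i)/\psi_k(i)$ are distinct.

Almost every choice of edge weights is generic. Indeed, real edge weights linearly parametrize the symmetric operators on $\mathbf 1^\perp$. Almost all such operators have simple eigenvalues, and almost every rotation of their eigenbasis meets the other two conditions.

An explicit generic pattern is the path on an even number $k$ of nodes. With $\varphi_i=(2i-1)\pi/(2k)$, it has $\psi_k(i)\propto(-1)^i\sin\varphi_i$ and $\psi_{k-1}(i)\propto(-1)^i\sin2\varphi_i$.

### 3.2 Outline of the Argument

Roughly speaking, the position of a node is $K^{-t}$ applied to the distribution of labels at a large distance $t$ from it. A typical node of $S_i$ sees the distribution $K^te_i$, so it is placed near $e_i$. A node whose whole ball of radius $t$ lies in $S_i$ sees $e_i$, so it is placed near $K^{-t}e_i$. The largest such balls have radius about $r$. Their centers are rare, but they determine the ellipsoid.

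**Theorem 1.** *For every $\delta>0$, if $\varepsilon_0$ is small enough, the following holds w.h.p. We have $\phi_k(G)=\Theta(\varepsilon)$ and $\Upsilon=\Theta(1/\varepsilon)$. Moreover, for some orthogonal matrix $U$, the points $x_u=\sqrt m\,U^\top p_u$ satisfy:*

*(a) $\sum_u\|x_u-e_{z(u)}\|^2=O(\varepsilon n)$;*

*(b) every $K^rx_u$ is within distance $\delta$ of $\Delta$;*

*(c) for every $i$, some $K^rx_u$ is within distance $\delta$ of $e_i$.*

*Neither $U$ nor the implied constants depend on $\delta$.*

Thus ELLI selects points near $K^{-r}e_1,\dots,K^{-r}e_k$. When $\varepsilon r$ is large, all of them point almost along $\pm\psi_k$.

### 3.3 Results of Performance Analysis

Our main result is the following lower bound.

**Theorem 2.** *Let $k\ge5$ and let $A$ be generic. There are constants $t_0,\varepsilon_0>0$ such that, if $t_0/r\le\varepsilon\le\varepsilon_0$, the output of ELLI has these properties w.h.p.*

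*(a) For all but $o(n)$ nodes $u$, the cluster receiving $u$ is determined by the signs of $f_{k-1}(u)$ and $f_k(u)$.*

*(b) At least $k-4$ output clusters have $o(n)$ nodes and conductance at least $1-2/d-o(1)$.*

For the path with $k=8$, the proof shows that the output is $S_1\cup S_3$, $S_2\cup S_4$, $S_5\cup S_7$ and $S_6\cup S_8$, up to $O(\varepsilon n)$ nodes. Each merged pair has no edge between its two members.

The analysis in [21] assumes that each cluster has a unique node of largest degree, which the ellipsoid is meant to find. Ties among the degrees are not the cause of the failure.

**Corollary 1.** *In the setting of Theorem 2, w.h.p. there are nodes $v_i\in S_i$, $i=1,\dots,k$, with the following property. If their degrees are doubled by adding loops, then $\Upsilon=\Omega(1/\varepsilon)$ still holds, no $v_i$ is active, and at least $k-4$ output clusters have $o(n)$ nodes.*

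We say that an output is *accurate* if, after renumbering, $|T_i\triangle S_i|=O(\varepsilon n)$ for all $i$. By Theorem 1, an accurate output has $\max_i\phi(T_i)=O(\phi_k(G))$.

**Theorem 3.** *Let $A$ be any pattern.*

*(a) If $\varepsilon\le0.88/r$, then the output of ELLI is accurate w.h.p.*

*(b) Suppose $\varepsilon r\to t<\infty$. W.h.p., after renumbering, the following holds for each $j$. If a unique $i$ maximizes $(e^{tA})_{ij}/\|e^{tA}e_i\|$, then $T_i$ contains all but $o(n)$ nodes of $S_j$.*

Since $\Upsilon=\Theta(1/\varepsilon)$, Theorems 2 and 3 place the transition at $\Upsilon=\Theta(\log\log n)$. Now consider replacing Step 3 with the assignment rule of Damle et al. [9].

3′. Take the polar decomposition $[p_{u_1},\dots,p_{u_k}]=QH$, with $Q$ orthogonal and $H$ positive definite. Put $v$ into a set $T_i$ for which $|(Q^\top p_v)_i|$ is largest.

**Theorem 4.** *For any pattern and all $1/\ln n\le\varepsilon\le\varepsilon_0$, the output of Steps 1, 2 and 3′ is accurate w.h.p.*

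### 3.4 Related Work

The condition $\Upsilon=\Omega(k^3)$ of Peng et al. [23] for KSC was weakened to $\Omega(k)$ by Mizutani [22], and to a constant for almost balanced clusters by Macgregor and Sun [19]. These results apply to our graphs, so Theorem 2 separates ELLI from KSC. Damle et al. [9] combined the polar rule with pivoted QR. Their guarantee for indicator structure requires a subspace error below $2^{-k}/\sqrt n$, whereas Theorem 4 tolerates a constant error.

Jin et al. [15] studied the outward bias of SPA when independent Gaussian noise is added to a simplex. In our setting the bias arises from the eigenvector equation, and it changes the directions of the vertices as well as their lengths.

The entrywise eigenvector approximations for block models in [1, 10] require degrees of order at least $\log n$. For bounded degrees, Gluch et al. [14] bounded the entries by $n^{O(\varepsilon)}/\sqrt m$ when the clusters are expanders. Theorem 1 gives the shape of the extreme points in the random case. Brito et al. [6] studied a regular model in which all nodes have the same number of outside neighbors. There the cluster indicators span an invariant subspace, and our effect does not occur.

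Our proof borrows the martingale of Kesten and Stigum [16]. The use of walk counts as approximate eigenvectors, and of balls with at most one cycle, comes from Massoulié [20] and Bordenave et al. [5], who work in the $\ell_2$ norm. Our passage to entrywise bounds is in the spirit of the $\ell_\infty$ estimate for Laplacians of Boedihardjo et al. [2].

## 4 Analysis of the Algorithm

### 4.1 Step 1

A walk is *non-backtracking* if it never reverses its previous step. Let $c_t(u)\in\Delta$ be the distribution of the label at the end of a uniformly random non-backtracking walk of length $t$ from $u$. Put
$$y_t(u)=K^{-t}c_t(u),\qquad R=\lfloor\tfrac15\log_bn\rfloor,\qquad y_u=y_R(u).$$

For comparison, label the infinite $d$-regular tree at random. The root gets a uniform label, and each child of a node labeled $i$ independently gets label $j$ with probability $K_{ij}$. Let $c_t^*$ and $y_t^*$ be the corresponding vectors at the root.

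**Lemma 1.**

*(a) For every $\zeta>0$ there is $\beta>0$ such that w.h.p. every nonempty set of at most $\beta n$ nodes has conductance at least $1-2(1+\zeta)/d$.*

*(b) There is a constant $\gamma>0$ such that w.h.p. $\lambda_{k+1}\ge\gamma$.*

*(c) W.h.p., $\|c_{t+1}(u)-Kc_t(u)\|=O((b^{-t}\ln n)^{1/3})$ for all $u$ and $1\le t\le R$.*

*(d) Fix an integer $s\ge0$ and let $\varepsilon\le b^{-s-1}/24$. W.h.p., for every $i$ some node $u$ has $c_{r+s}(u)=e_i$.*

*(e) For any nonrandom function $\Phi=\Phi_n$ with $|\Phi|\le n^{1/10}$, w.h.p.*
$$\frac1n\sum_u\Phi(y_0(u),y_u)=\mathbb E\,\Phi(y_0^*,y_R^*)+O(n^{-1/10}).$$

The proof is in the Appendix. The next lemma concerns only the tree.

**Lemma 2.** *We have $\mathbb E\|y_R^*-y_0^*\|^2=O(\varepsilon)$. If $\varepsilon\to\varepsilon_*>0$, then $y_R^*$ converges in law to a vector $y_\infty^*$, and $\psi_j^\top y^*_\infty$ has no atoms for $j\ge2$.*

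*Proof.* Given the labels down to depth $t$, the vector $c^*_{t+1}$ has mean $Kc_t^*$. It is an average of $db^t$ independent vectors, each of total variance at most $2\varepsilon$. Hence $y_t^*$ is a martingale, and
$$\mathbb E\|y^*_{t+1}-y^*_t\|^2\le b^{(t+1)/3}\,\frac{2\varepsilon}{db^t}=O(\varepsilon b^{-2t/3}).$$
This proves the first claim. It also gives convergence in $L^2$, uniformly in $\varepsilon$. The law of each $y_t^*$ is continuous in $\varepsilon$, so $y_R^*$ converges in law to the martingale limit for $\varepsilon_*$.

Given the labels down to depth $t\ge1$, the variable $\psi_j^\top y^*_\infty$ is a nonzero multiple of a sum of $db^{t-1}$ independent variables, namely the analogous limits in the subtrees. Each has one of $k$ fixed laws. None of these laws is a point mass. Indeed, $\psi_j$ is not constant, and for every label there is positive probability that all nodes at depth $k$ of the subtree carry it.

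The Kolmogorov–Rogozin inequality [24] says that if $N$ independent real variables have no atom of mass above $1-c$, then their sum has no atom of mass above $O((cN)^{-1/2})$. Letting $t\to\infty$ finishes the proof. ∎

Since $\|y_u\|$ and $\|y_R^*\|$ are at most $n^{1/30}$, Lemmas 1(e) and 2 give, w.h.p.,
$$\sum_u\|y_u-e_{z(u)}\|^2=O(\varepsilon n).\tag{1}$$
Also, $y_{t+1}(u)-y_t(u)=K^{-t-1}(c_{t+1}(u)-Kc_t(u))$. By Lemma 1(c), for fixed $s\ge0$,
$$\|K^{r+s}y_u-c_{r+s}(u)\|\le\sum_{t\ge r+s}b^{(t+1-r-s)/6}\,O\big((b^{-t}\ln n)^{1/3}\big)=O(b^{-s/3}),\tag{2}$$
with a constant independent of $s$. Taking $s=0$ shows that $\|y_u\|=O(\ln n)$.

We now show that the $y_u$ approximate the embedding at every node. Put $\xi=n^{-1/50}$.

**Proposition 1.** *W.h.p., $\lambda_k=\Omega(\varepsilon)$, and there are an orthogonal $U$ and a symmetric $B$ such that the points $x_u=\sqrt m\,U^\top p_u$ satisfy*
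$$\max_u\|x_u-By_u\|=O(\xi),\qquad\|B-I\|=O(\sqrt\varepsilon),\qquad\|BK-KB\|=O(\xi).$$
*If $\nu_j$ is simple, then for a suitable sign of $f_j$ and some $g_j\in[1/2,2]$, uniformly in $u$,*
$$\psi_j^\top x_u=\sqrt m\,f_j(u)+o(1)=g_j\,\psi_j^\top y_u+o(1).\tag{3}$$

*Proof.* Let $M=W/d$, $Y=[y_1,\dots,y_n]$ and $\hat K=(bK+K^{-1})/d$. The map $\kappa\mapsto(b\kappa+1/\kappa)/d$ fixes $1$, and its derivative lies in $[1/4,1]$ on $[0.9,1]$. In particular, the eigenvalues of $\hat K$ lie in $[1-2\varepsilon,1]$.

A non-backtracking walk from a random neighbor of $u$ begins by stepping to $u$ with probability $1/d$. Hence
$$\frac1d\sum_{v\sim u}c_R(v)=\frac bd\,c_{R+1}(u)+\frac1d\,c_{R-1}(u).$$
Multiplying by $K^{-R}$, we see that the $u$th column of $YM-\hat KY$ is
$$\frac bdK\big(y_{R+1}(u)-y_u\big)+\frac1dK^{-1}\big(y_{R-1}(u)-y_u\big).$$
Lemma 1(c) therefore gives
$$\|YM-\hat KY\|_{\rm col}=O(n^{-1/30}\ln n).\tag{4}$$

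Next we move the rows of $Y$ into the span of $f_1,\dots,f_k$. Let $\Pi=P^\top P$, $\tilde M=(I+M)/2$, $\tilde K=(I+\hat K)/2$ and $\ell=\lceil4\gamma^{-1}\ln n\rceil$. Define
$$\hat Y=\tilde K^{-\ell}\,Y\tilde M^{\ell}\,\Pi .$$
If $\varepsilon_0\le\gamma/1000$, then $\|\tilde K^{-1}\|^\ell\le(1-\varepsilon)^{-\ell}\le n^{1/100}$. We have
$$\tilde K^{-\ell}Y\tilde M^\ell-Y=\frac12\sum_{j=0}^{\ell-1}\tilde K^{-j-1}(YM-\hat KY)\tilde M^j.$$
Right multiplication by $\tilde M$ replaces each column by a convex combination of columns. By (4), the sum thus has column norm $O(n^{1/100-1/30}\ln^2n)=O(\xi)$. Moreover, $\|\tilde M^\ell(I-\Pi)\|\le(1-\gamma/2)^\ell\le n^{-2}$, and $\|Y\|_F=O(\sqrt n)$ by (1). It follows that
$$\|\hat Y-Y\|_{\rm col}=O(\xi),\qquad\|\hat YM-\hat K\hat Y\|_{\rm col}=O(\xi).\tag{5}$$

Let $\Gamma=\hat Y\hat Y^\top/m$. By (1) and (5), $\Gamma=I+O(\sqrt\varepsilon)$. Put $B=\Gamma^{-1/2}$ and $X=B\hat Y$. The rows of $X/\sqrt m$ are an orthonormal basis of the row space of $P$, so $X=\sqrt m\,U^\top P$ for an orthogonal $U$. This proves the first two bounds.

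By (5), the symmetric matrix $\hat YM\hat Y^\top/m$ equals $\hat K\Gamma+O(\xi)$. Thus $\hat K\Gamma-\Gamma\hat K=O(\xi)$. If $H$ is symmetric and $g$ is $c$-Lipschitz on its spectrum, then
$$\|g(H)N-Ng(H)\|_F\le c\,\|HN-NH\|_F$$
for every $N$, as one sees entry by entry in an eigenbasis of $H$. Applying this with $H=\Gamma$ gives $B\hat K-\hat KB=O(\xi)$. Applying it with $H=\hat K$ then gives $BK-KB=O(\xi)$.

Finally, let $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_k)$. Then
$$U^\top(I-\Lambda)U=XMX^\top/m=B\hat K\Gamma B+O(\xi)=\hat K+O(\xi).$$
Hence $\lambda_k\ge\varepsilon\nu_k/4-O(\xi)=\Omega(\varepsilon)$. If $\nu_j$ is simple, the corresponding eigenvalues of $K$ and $\hat K$ are at distance $\Omega(\varepsilon)$ from the others. The last display then gives $U^\top e_j=\pm\psi_j+O(\xi/\varepsilon)$. Likewise, $BK-KB=O(\xi)$ gives $B\psi_j=g_j\psi_j+O(\xi/\varepsilon)$ with $g_j=\psi_j^\top B\psi_j$. Since $\varepsilon\ge1/\ln n$ and $\|y_u\|=O(\ln n)$, we obtain (3). ∎

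*Proof of Theorem 1.* The claims on $\phi_k(G)$ and $\Upsilon$ follow from $\lambda_k/2\le\phi_k(G)\le\varepsilon$ and $\gamma\le\lambda_{k+1}\le2$. Part (a) follows from (1) and Proposition 1. Since $\|K^rB-BK^r\|=O(r\xi)$, inequality (2) yields
$$K^rx_u=BK^{-s}\big(c_{r+s}(u)+O(b^{-s/3})\big)+o(1).$$
Choose $s$ large in terms of $\delta$, and then $\varepsilon_0$ small in terms of $s$ and $\delta$. Then $K^rx_u$ is within $\delta$ of $c_{r+s}(u)\in\Delta$. This proves (b), and Lemma 1(d) gives (c). ∎

### 4.2 Step 2

The condition number of $K^{-r}$ can be unbounded, so we need a guarantee for Step 2 that does not depend on it.

**Proposition 2.** *For every $\eta>0$ there is $\delta>0$, depending only on $\eta$ and $k$, with the following property. Suppose that each of $a_1,\dots,a_n\in\mathbb R^k$ is within $\delta$ of $\Delta$ or has norm at most $0.9$, and that each $e_i$ is within $\delta$ of some $a_u$. Run Step 2 on $Ea_1,\dots,Ea_n$, where $E$ is any nonsingular matrix. Then no node with $\|a_u\|\le0.9$ is active, and after renumbering $\|a_{u_i}-e_i\|\le\eta$ for all $i$.*

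*Proof.* The active set does not depend on $E$, so let $H$ be the optimal matrix for $a_1,\dots,a_n$. Since $(1+\delta)^{-2}I$ is feasible, $\det H\ge1-O(\delta)$. Let $F=I+O(\delta)$ have $k$ of the points as its columns. Then $F^\top HF$ has trace at most $k$ and determinant at least $1-O(\delta)$. Its eigenvalues $\sigma_i$ thus satisfy $\sum_i(\sigma_i-1-\ln\sigma_i)=O(\delta)$, and so $H=I+O(\sqrt\delta)$.

Consequently, every active point has norm at least $1-O(\sqrt\delta)>0.9$. Since $\max_ic_i\ge\|c\|^2$ for $c\in\Delta$, it lies within $O(\sqrt\delta)$ of some $e_i$. The Karush–Kuhn–Tucker conditions give $H^{-1}=\sum_uw_ua_ua_u^\top$, summed over active nodes, with $w_u\ge0$ and $\sum_uw_u=k$. If no active point were near $e_i$, we would have $(H^{-1})_{ii}=O(\delta)$, a contradiction. So every $e_i$ has an active point near it.

It remains to examine SPA. We use the greedy volume bound of Çivril and Magdon-Ismail [8], whose proof is short here. Let $h_1,\dots,h_k$ be the successive distances attained by SPA. In the Gram–Schmidt basis of the selected points, the $j$th coordinate of every candidate is at most $h_j$ in absolute value. So any $k$ candidates have absolute determinant at most $k!\,h_1\cdots h_k$, which is $k!$ times that of the selected ones.

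Ratios of determinants do not depend on $E$. Hence
$$|\det[a_{u_1},\dots,a_{u_k}]|\ge(1-O(\sqrt\delta))/k!.$$
If two selected points were near the same $e_i$, this determinant would be $O(\sqrt\delta)$. For small $\delta$, there is therefore exactly one near each $e_i$. ∎

By Theorem 1 and Proposition 2, for any fixed $\eta>0$ and small enough $\varepsilon_0$, w.h.p. the selected points satisfy
$$x_{u_i}=K^{-r}a_i,\qquad\|a_i-e_i\|\le\eta\qquad(i=1,\dots,k).\tag{6}$$

### 4.3 Step 3

Call $x\in\mathbb R^k$ *$\omega$-clear* if $\|x\|\le1/\omega$, $|\psi_{k-1}^\top x|\ge\omega$ and $|\psi_k^\top x|\ge\omega$.

**Proposition 3.** *Let $A$ be generic. There is $\eta>0$ such that, for every $\omega>0$, there is a number $t(\omega)$ with the following property. If (6) holds and $\varepsilon r\ge t(\omega)$, then Step 3 sends each $\omega$-clear point $x$ to an index determined by $A$ and the signs of $\psi_{k-1}^\top x$ and $\psi_k^\top x$.*

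*Proof.* Put $\sigma_i={\rm sign}\,\psi_k(i)$ and $\rho_i=\psi_{k-1}^\top a_i/|\psi_k^\top a_i|$. By genericity, we can fix $\eta$ so small that the following hold.

- The numbers $\sigma_i\psi_k^\top a_i$ are bounded below by a positive constant.
- Among indices with the same $\sigma_i$, the $\rho_i$ are separated by a positive constant and are ordered as the numbers $\psi_{k-1}(i)/|\psi_k(i)|$ are.

Let $\kappa_j=1-\varepsilon\nu_j$, and set
$$\tau=\Big(\frac{\kappa_k}{\kappa_{k-1}}\Big)^r\le e^{-\varepsilon r(\nu_k-\nu_{k-1})},\qquad\tau'=\Big(\frac{\kappa_{k-1}}{\kappa_{k-2}}\Big)^r\le e^{-\varepsilon r(\nu_{k-1}-\nu_{k-2})}.$$
Expanding $K^{-r}a_i$ in the eigenbasis and normalizing gives
$$\frac{x_{u_i}^\top x}{\|x_{u_i}\|}=\sigma_i\,\psi_k^\top x+\tau\Big(\rho_i\,\psi_{k-1}^\top x+O\big((\tau+\tau')\|x\|\big)\Big).$$
Both values of $\sigma_i$ occur, because $\psi_k\perp\mathbf 1$. Once $\tau$ and $\tau'$ are small in terms of $\omega$, the maximizing index must have $\sigma_i={\rm sign}(\psi_k^\top x)$. Among those indices, it has the largest $\rho_i$ if $\psi_{k-1}^\top x>0$ and the smallest otherwise. ∎

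For the positive results we use two known inequalities, due to Kantorovich and to Li [18], respectively. We include their short proofs.

**Lemma 3.** *Let $E$ be symmetric positive definite.*

*(a) If the eigenvalues of $E$ lie in $[1,e^{2t}]$, then $e_i^\top Ee_i/\|Ee_i\|\ge1/\cosh t$.*

*(b) If $F$ is nonsingular and $EF=QH$ is the polar decomposition, then*
$$\|Q-I\|_F^2\le\|F-I\|_F^2+\|F^{-1}-I\|_F^2.$$

*Proof.* (a) The matrix $(E-I)(e^{2t}I-E)$ is positive semidefinite. Hence
$$(1+e^{2t})\,e_i^\top Ee_i\ge e^{2t}+\|Ee_i\|^2\ge2e^t\|Ee_i\|.$$

(b) Transposing $E=QHF^{-1}$ gives $EQ=F^{-\top}H$. Therefore
$$E(Q-I)+(Q-I)H=E(F-I)+(F^{-\top}-I)H.$$
Use an eigenbasis of $E$ on the left and one of $H$ on the right. Each entry of $Q-I$ is then a convex combination of the corresponding entries of $F-I$ and $F^{-\top}-I$. ∎

### 4.4 Proofs of Theorems 2–4 and Corollary 1

*Proof of Theorem 2.* Take $\eta$ from Proposition 3, and $\varepsilon_0$ so small that (6) holds. Let $\omega_0$ be half the smallest absolute value of an entry of $\psi_{k-1}$ or $\psi_k$, and take $t_0\ge t(\omega_0)$.

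For (a), it suffices to show that for each $\zeta>0$ there are w.h.p. at most $\zeta n$ exceptions. By (3), the two signs in Proposition 3 agree with those of $f_{k-1}(u)$ and $f_k(u)$ whenever $x_u$ is $\omega$-clear for a fixed $\omega$. Passing to subsequences, we may assume that $\varepsilon\to\varepsilon_*$.

Suppose $\varepsilon_*=0$. By Theorem 1(a), all but $o(n)$ points $x_u$ are within $\omega_0$ of $e_{z(u)}$. These points are $\omega_0$-clear, so Proposition 3 applies.

Suppose $\varepsilon_*>0$. By Lemmas 2 and 1(e), there is $\omega>0$ such that w.h.p. all but $\zeta n$ of the $y_u$ are $3\omega$-clear. By Proposition 1, the corresponding $x_u$ are $\omega$-clear. Since $\varepsilon r\to\infty$, Proposition 3 applies again. This proves (a).

There are four sign patterns, so at least $k-4$ of the $T_i$ have $o(n)$ nodes. They are nonempty, since the selected points are linearly independent and hence $u_i\in T_i$. Lemma 1(a) now gives (b). ∎

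*Proof of Theorem 3.* In both parts, $\varepsilon\to0$ and $\|K^{-r}\|=O(1)$. Thus (6) holds for every fixed $\eta$, and $x_{u_i}=K^{-r}e_i+o(1)$.

(a) For large $n$, the eigenvalues of $K^{-r}$ lie in $[1,e^{2t}]$ with $t=0.881<\ln(1+\sqrt2)$, so that $\cosh t<\sqrt2$. By Lemma 3(a), the angle between $x_{u_i}$ and $e_i$ is at most a constant $\varphi<\pi/4$. A point at angle less than $\pi/4-\varphi$ from $e_j$ is at angle less than $\pi/4$ from $x_{u_j}$, and more than $\pi/4$ from every other selected point. It therefore goes to $T_j$. By Theorem 1(a), all but $O(\varepsilon n)$ nodes of $S_j$ have this property.

(b) Here $K^{-r}\to e^{tA}$. The score of $e_j$ against $x_{u_i}$ in Step 3 thus tends to $(e^{tA})_{ij}/\|e^{tA}e_i\|$. A strict maximum persists in a neighborhood of $e_j$, and Theorem 1(a) applies. ∎

*Proof of Theorem 4.* By (6), $[x_{u_1},\dots,x_{u_k}]=K^{-r}F$ with $F=I+O(\eta)$. Its orthogonal polar factor is $Q'=U^\top Q$, and $Q^\top p_v$ is a positive multiple of $Q'^\top x_v$. By Lemma 3(b), $\|Q'-I\|\le1/8$ for a small constant $\eta$. If $\|x_v-e_j\|\le1/4$, then $\|Q'^\top x_v-e_j\|<1/2$, so $v$ goes to $T_j$. Theorem 1(a) completes the proof. ∎

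*Proof of Corollary 1.* By Theorem 1(a), we can choose $v_i\in S_i$ with $\|x_{v_i}-e_i\|\le0.1$. Enlarging $t_0$ if necessary, we have
$$\|K^rx_{v_i}\|\le k^{-1/2}+e^{-t_0\nu_2}+0.1\le0.6.$$
Let $J$ be diagonal, with entries $\sqrt2$ at the $v_i$ and $1$ elsewhere. The new normalized Laplacian is $\mathcal L'=J^{-1}\mathcal LJ^{-1}$, so $\lambda'_{k+1}\ge\gamma/2$. Loops do not increase conductance, and hence the gap remains $\Omega(1/\varepsilon)$.

Let $X=[x_1,\dots,x_n]$ and $\Lambda_0=U^\top\Lambda U$. Then $X\mathcal L=\Lambda_0X$ and $\|\Lambda_0\|\le2\varepsilon$. The matrix
$$(XJ)\mathcal L'-\Lambda_0(XJ)=\Lambda_0X(J^{-1}-J)$$
has Frobenius norm $O(\varepsilon)$. Multiply it by the eigenvectors $f'_j$ of $\mathcal L'$ with $j>k$, and use $\lambda_j'-\|\Lambda_0\|\ge\gamma/4$. This gives $\|XJ(I-\Pi')\|_F=O(\varepsilon)$, where $\Pi'$ projects onto the span of $f_1',\dots,f_k'$.

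The rows of $XJ\Pi'$ have Gram matrix $mI+O(1)$. Normalizing them shows that the new embedding, after scaling and an orthogonal transformation, is a matrix $X'$ with $\|X'-XJ\|_F=O(\varepsilon)$.

Thus $\|K^rx'_{v_i}\|\le0.9$, and the other points satisfy Theorem 1(b) and (c) with $\delta+O(\varepsilon)$ in place of $\delta$. By Proposition 2, no $v_i$ is active and (6) holds for $X'$. Also, $x'_u=x_u+o(1)$ for all but $o(n)$ nodes. The count of clear points in the proof of Theorem 2 therefore applies with $\omega_0$ and $\omega$ halved. ∎

## 5 Connection with Computing Separable NMFs

Mizutani [21] views the embedding as a perturbed separable matrix whose basis columns are orthogonal. Theorem 1 gives a different factorization,
$$\sqrt m\,P=(UK^{-r})\,C+N,\qquad\|N\|_{\rm col}\le\delta\,\|K^{-r}\|,\tag{7}$$
in which the columns of $C$ lie in $\Delta$ and include $e_1,\dots,e_k$. An algorithm that solves the separable NMF problem correctly will find the basis $UK^{-r}$.

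Call a column selection algorithm *robust* if, for all $\eta>0$ and $\chi\ge1$, there is $\delta'>0$ independent of $n$ with the following property. Given $EC+N$, where $C$ is as above, the singular values of $E\in\mathbb R^{k\times k}$ lie in $[1,\chi]$, and $\|N\|_{\rm col}\le\delta'$, it returns $k$ columns within $\eta$ of the respective columns of $E$. SPA is robust by Theorem 3 of [13], and so is its nonnegative variant SNPA by Theorem 3.22 of [12].

**Corollary 2.** *Replace Step 2 with any robust algorithm applied to $\sqrt m\,P$. For every fixed $t_1\ge t_0$, the conclusions of Theorem 2 hold when $t_0\le\varepsilon r\le t_1$.*

*Proof.* In this range $\varepsilon\to0$, and the singular values of $UK^{-r}$ lie in $[1,e^{3t_1}]$. So (7) holds with arbitrarily small noise, and the selected points satisfy $\|x_{u_i}-K^{-r}e_i\|\le\eta$. Since $\|K^r\|\le1$, this implies (6), the only property of Step 2 used in the proof of Theorem 2. ∎

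## 6 Discussion and Future Research

No gap condition depending only on $k$ can guarantee that ELLI is even approximately correct for $k\ge5$. On random regular graphs with a generic pattern, the required order is exactly $\log\log n$. These statements are asymptotic and do not conflict with the experiments in [21]. Our positive results concern approximate recovery in the random model only. Two questions remain.

- We have not determined the largest constant that can replace $0.88$ in Theorem 3(a). Part (b) relates it to a question about the exponentials of Laplacians.
- The martingale in Lemma 2 converges whenever $b(1-\varepsilon\nu_j)^2>1$ for all $j$, while our entrywise argument needs $\varepsilon$ to be small. It would be interesting to describe the convex hull of the embedding throughout that range.

## Appendix: Proof of Lemma 1

Give each node $d$ half-edges, and take a uniform perfect matching of the half-edges with $m_{ij}$ pairs between $S_i$ and $S_j$. Conditioned on being simple, the resulting multigraph has the law of $G$.

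The matching can be generated as follows. Match each cluster internally and uniformly, obtaining a multigraph $G_0$. Delete $\frac12\sum_{j\ne i}m_{ij}$ random pairs in each $S_i$, and rematch the freed half-edges uniformly subject to the prescribed counts. The outcome is uniform, because its law is invariant under permutations of the half-edges within clusters, and these act transitively on the admissible matchings.

We use two facts about each of the $k$ independent parts of $G_0$. It is simple with probability tending to $e^{-(d^2-1)/4}$ [3]. W.h.p. its second adjacency eigenvalue is at most $2\sqrt{d-1}+o(1)$ [4, 11], so its normalized spectral gap is at least a constant $\gamma_0>0$.

The expected number of pairs of parallel edges between clusters is $O(m^2(\varepsilon/m)^2)=O(\varepsilon^2)$. For small $\varepsilon_0$, the final multigraph is therefore simple with probability bounded away from zero. It suffices to prove the lemma for the multigraph, where loops and double edges count as cycles.

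We reveal pairs one at a time. After $q\le dm/4$ pairs have been revealed, the rest of the matching is uniform subject to the remaining counts, and each cluster has at least $dm/2$ free half-edges. By symmetry:

(E) The partner of a free half-edge in $S_i$ is any given half-edge with probability at most $1/m$, and lies in $S_j$ with probability $K_{ij}+O((q+1)/n)$.

**(a)** Fix a set of $s\le\beta n$ nodes, with $\beta$ small, and reveal the partners of its half-edges. By (E), it spans at least $(1+\zeta)s$ edges with probability at most $2^{ds}(ds/m)^{(1+\zeta)s}$. Summing over all such sets gives at most
$$\sum_{1\le s\le\beta n}\big(C_\zeta(s/n)^\zeta\big)^s$$
for a constant $C_\zeta$. This is $o(1)$ if $C_\zeta\beta^\zeta\le1/2$. A set spanning fewer edges has the stated conductance.

**(b)** Take $\beta$ from (a) with $\zeta=1/4$, so that sets of at most $\beta n$ nodes have conductance at least $1/6$. Let $\mathcal E(f)$ be the sum of $(f(u)-f(v))^2$ over the edges, and define $\mathcal E_0$ likewise for $G_0$.

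Let $f$ sum to zero on every cluster, with $\|f\|^2=n$. Let $\bar f$ be $f$ truncated to $[-\beta^{-1/2},\beta^{-1/2}]$, and put $h=f-\bar f$. Both $\mathcal E(\bar f)$ and $\mathcal E(h)$ are at most $\mathcal E(f)$, and $h$ is supported on at most $\beta n$ nodes.

Cheeger's inequality [7] gives $\mathcal E(h)\ge\frac12\phi^2d\|h\|^2$ when all nonempty subsets of the support of $h$ have conductance at least $\phi$. Hence $\|h\|^2\le72\,\mathcal E(f)/d$. At most $\varepsilon dn/2$ edges of $G_0$ were deleted, so $\mathcal E_0(\bar f)\le\mathcal E(f)+2\varepsilon dn/\beta$. Subtracting the cluster means from $f=h+\bar f$ gives
$$n\le2\|h\|^2+\frac{2\,\mathcal E_0(\bar f)}{d\gamma_0}\le\Big(144+\frac2{\gamma_0}\Big)\frac{\mathcal E(f)}d+\frac{4\varepsilon n}{\beta\gamma_0}.$$
For $\varepsilon_0\le\beta\gamma_0/8$, we get $\mathcal E(f)=\Omega(n)$. These vectors $f$ span a subspace of codimension $k$, so the Courant–Fischer theorem gives (b).

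**(c)** For a directed edge $\vec e$, let $c_\ell(\vec e)$ be the label distribution after $\ell$ further non-backtracking steps. Call $\vec e$ *$\ell$-clean* if its continuations of lengths $0,\dots,\ell+1$ all end at distinct nodes.

Fix $\ell\le R$ and the half-edge at the head of $\vec e$. Reveal the continuations level by level, stopping if a node repeats. The last level consists of $b^{\ell+1}$ steps. By (E) and Azuma's inequality in each coordinate, there is a constant $C$ such that the event
$$\vec e\text{ is $\ell$-clean and }\ \|c_{\ell+1}(\vec e)-Kc_\ell(\vec e)\|>C(b^{-\ell}\ln n)^{1/2}$$
has probability at most $n^{-2}$. The bias $O(n^{-4/5})$ from (E) is absorbed in $C$. W.h.p. this event occurs for no $\vec e$ and $\ell$.

Next, reveal all edges with an endpoint within distance $R$ of a node $u$. There are $O(n^{1/5})$ steps, each reaching an already seen node with probability $O(n^{-4/5})$. Two such steps occur with probability $O(n^{-6/5})$. So w.h.p., for every $u$, this subgraph has at most one cycle.

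Write $t=j+\ell\le R$ with $j\ge1$. We claim that at most two non-backtracking walks of length $j$ from $u$ end with an edge that is not $\ell$-clean. If there is no cycle, there are no such walks. Otherwise, a walk that takes a bridge away from the cycle stays in a tree thereafter, and its last edge is clean. Any other walk goes straight toward the cycle and then around it in one of two directions. This proves the claim.

Averaging over the $db^{j-1}$ walks, we obtain
$$\|c_{t+1}(u)-Kc_t(u)\|=O\big(b^{-j}+(b^{j-t}\ln n)^{1/2}\big).$$
If $b^t>\ln n$, take $j=\lceil\frac13\log_b(b^t/\ln n)\rceil$. Otherwise the assertion is trivial.

**(d)** Fix $i$ and make $\lfloor\sqrt n\rfloor$ successive trials. Each trial starts at an untouched node of $S_i$ and explores to depth $r+s$. It succeeds if every revealed partner belongs to a previously untouched node of $S_i$, in which case the starting node has $c_{r+s}=e_i$.

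A trial has at most $3b^{r+s}\le3b^{s+1}\ln n$ steps. By (E), each step succeeds with conditional probability at least $1-\varepsilon-n^{-1/3}\ge e^{-2\varepsilon}$ for large $n$. So each trial succeeds with conditional probability at least $n^{-6\varepsilon b^{s+1}}\ge n^{-1/4}$, and w.h.p. one of them does.

**(e)** Explore to depth $R$ from two independent uniform nodes. This takes $O(n^{1/5})$ steps. By (E), the result can be coupled with two independent labeled trees, with failure probability $O(n^{-3/5})$. Hence the mean square difference between the empirical average and the tree expectation is $O(n^{1/5}\cdot n^{-3/5})$. Markov's inequality gives (e). ∎
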